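# Convergence Rates of Implicit Runge-Kutta Methods for Accelerated Convex Optimization: A Correction With Elementary Proofs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Chen and Li state that A-stable implicit Runge-Kutta discretizations of a second-order ordinary differential equation (ODE) with parameter $p\ge2$ minimize strongly convex functions at the rate $(1-\tilde C_{p,q}\mu/L)^NN^{-p}$. We show that this theorem has no meaningful proof at its stated strength. Read literally, its hypotheses are contradictory. Once they are relaxed to admit quadratics, its inequality is false for every integrator and every $p$. We then give short proofs of two corrected statements. For $p=2$, every A-stable method of order at least two satisfies the inequality with the geometric factor replaced by $|R(2ih\sqrt\mu)|^{2N}$, where $R$ is the stability function and the step size $h$ is of order $1/L$. This factor is optimal. For $p>2$, methods with an invertible coefficient matrix have asymptotic factor at most $R(\infty)^2$ at every step size. When $R(\infty)=0$, this gives the stated rate up to its constant.

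**INDEX TERMS** A-stability, convex optimization, implicit Runge-Kutta methods, Lyapunov functions.

## I. INTRODUCTION

Minimizing a smooth convex function is a basic task in learning, estimation and control, and Nesterov's method [1] showed that momentum can speed it up. Su *et al.* [2] identified the continuous limit of this method as an ODE with vanishing friction. Wibisono *et al.* [3] derived a family of such ODEs from the Bregman Lagrangian.

These works raise the question of which integrators retain the rate of the ODE. Zhang *et al.* [4] obtained $O(N^{-pq/(q+1)})$ for explicit Runge-Kutta methods of order $q$, under a flatness condition and with a step size depending on $N$. Reference [5] obtained geometric rates for an ODE with constant friction. Chen and Li [6, Theorem 21] then stated a geometric rate for implicit methods and vanishing friction. All three analyses bound high-order derivatives through rooted trees.

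Other results suggest caution. With vanishing friction, the exact solution decays only polynomially on quadratics [2], [7], so any geometric decay must come from the integrator. Walker and Zhang [8] studied Euler schemes on quadratics through the limit of the iteration matrix. For first-order gradient systems, Hairer and Lubich [9] proved energy decay for algebraically stable methods. We know of no other proof or correction of the theorem in [6].

In this paper, we show that this theorem is vacuous as printed (Proposition 4) and false as intended (Theorem 15). **We therefore do not prove the intended statement.** We prove corrected versions instead (Theorems 7 and 9), using no trees, no derivatives of $f$ beyond the third, and no lemma of [6]. For $p=2$, the idea is to compare one step with the same step applied to a frictionless quadratic model, whose energy is controlled by A-stability. For $p>2$, stiffness forces the stages toward the minimizer.

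Several ingredients are borrowed. The Lyapunov function is that of [6], which modifies the one in [4]. Diagonalizing a linear problem and passing to the stiff limit are classical techniques [10], and our asymptotic arguments extend the approach of [8]. Lemma 14 uses the argument behind Glaeser's inequality [11].

Section II fixes the notation and states the claim of [6]. Section III proves the corrected rates, using lemmas established in Section IV. Section V gives the counterexamples, and Section VI concludes.

## II. PROBLEM FORMULATION AND PRELIMINARY

We consider the problem
$$\min_{x\in\mathbb R^d}f(x),\tag{1}$$
where $f$ is $\mu$-strongly convex with $\mu>0$. After a translation, the minimizer is $x^*=0$ and $f(x^*)=0$.

### A. THE SECOND-ORDER ODE

Let $p\ge2$, $\tau=t+1$ and $\omega(\tau)=p\tau^{p/2-1}$. The system studied in [6] is
$$\dot x=v,\qquad \dot v=-\frac{2p+1}{\tau}v-\omega(\tau)^2\nabla f(x).\tag{2}$$
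It starts from $x_0$ and $v_0=0$ at a time $\tau_0\ge1$. The initial value of the Lyapunov function of [6] is
$$\mathscr E_0=2\tau_0^pf(x_0)+3\|x_0\|^2 .$$

### B. IMPLICIT RUNGE-KUTTA INTEGRATORS

**Definition 1:** An $s$-stage method is given by a matrix $A=(a_{ij})$, weights $b_j$ with $\sum_jb_j=1$, and nodes $\gamma_j$. One step of size $h$ from $(x,v)$ at time $\tau$ is
$$X_i=x+h\sum_ja_{ij}V_j,\qquad V_i=v-h\sum_ja_{ij}G_j,\tag{3}$$
$$x^+=x+h\sum_jb_jV_j,\qquad v^+=v-h\sum_jb_jG_j,\tag{4}$$
where
$$G_j=\frac{2p+1}{\sigma_j}V_j+\omega(\sigma_j)^2\nabla f(X_j),\qquad \sigma_j=\tau+\gamma_jh .$$
The iterate at time $\tau_n=\tau_0+nh$ is $y_n=(x_n,v_n)$.

The usual nodes are $\gamma_i=\sum_ja_{ij}$, but our proofs allow any fixed nodes.

**Definition 2:** The stability function is
$$R(z)=1+zb^T(I-zA)^{-1}\mathbf 1 .\tag{5}$$
The method is A-stable if $|R(z)|\le1$ whenever $\operatorname{Re}z\le0$.

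One step applied to $\dot\zeta=\lambda\zeta$ multiplies $\zeta$ by $R(h\lambda)$. A method of order $q\ge1$ has $R(z)=e^z+O(z^{q+1})$ near $0$.

### C. THE CLAIMED RATE

**Claim 3 ([6, Theorem 21]):** Let $f$ be $\mu$-strongly convex, with $\|f^{(i)}\|\le L$ for $i=1,\dots,q+1$, where $L\ge1$ and $q\ge p$. Let $\mathscr E_0=L$ and $M=c_1^p(p+1)!\,(q+1)^2$, where $c_1>1$ is a constant. Then an A-stable method of order $q$ with step size
$$h=\tfrac14(L^2/M)^{1/q}(2L+1)^{-1-2/q}\tag{6}$$
satisfies
$$f(x_N)-f(x^*)\le\tilde C\Big(1-\tilde C_{p,q}\frac\mu L\Big)^NN^{-p},\tag{7}$$
where $\tilde C=4^pL^2(M/L)^{p/q}(2L+1)^{2p}$ and $\tilde C_{p,q}=pM^{-1/q}/(3600\tau_0)$.

Since (6) gives $4hM^{1/q}\le1/(2L+1)$, these constants satisfy
$$hL\le\tfrac18M^{-1/q},\qquad \frac{\tilde C_{p,q}}L\ge\frac{ph}{450\tau_0},\qquad \tilde Ch^p\le(3L)^{p+2}.\tag{8}$$

**Proposition 4:** No function satisfies the hypotheses of Claim 3 on all of $\mathbb R^d$.

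*Proof:* They imply $\mu\|x\|\le\|\nabla f(x)\|\le L$ for every $x$. ■

The literal claim is thus vacuously true. This is not its intended meaning, since [6] applies it to quadratics. The bound for $i=1$ must be dropped, or imposed only where the algorithm evaluates $f$. Theorem 15 refutes both readings.

## III. CONVERGENCE ANALYSIS

We keep only the derivative bounds for $i=2,3$.

**Assumption 5:** The function $f$ is $\mu$-strongly convex and twice differentiable. Both $\nabla f$ and $\nabla^2f$ are $L$-Lipschitz, with $L\ge1$.

### A. THE CASE $p=2$

Put $g=4f$, so that $G_j=5V_j/\sigma_j+\nabla g(X_j)$. The standard inequalities for smooth strongly convex functions read
$$2\mu\|x\|^2\le g(x)\le\langle x,\nabla g(x)\rangle,\qquad 8\mu g(x)\le\|\nabla g(x)\|^2\le8Lg(x).\tag{9}$$
Define the mechanical energy $W$ and the cross term $Q$ by
$$W=\tfrac12\|v\|^2+g(x),\qquad Q=\tau\langle x,v\rangle+2\|x\|^2 .$$
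Our Lyapunov function, twice that of [6], is
$$E=\tau^2W+3Q=\tau^2g(x)+\tfrac18\tau^2\|v\|^2+6\big\|x+\tfrac\tau4v\big\|^2.\tag{10}$$
The dissipation of the integrator is measured by
$$\eta=\min_{\mu\le\lambda\le L}\frac\mu\lambda\Big(1-|R(2ih\sqrt\lambda)|^2\Big).\tag{11}$$
We also write
$$\varepsilon=hL,\qquad\delta=h/\tau,\qquad\phi=\langle x,\nabla g(x)\rangle,\qquad D=\|v\|^2+\phi .$$
Then $\delta\le h\le h\sqrt L\le\varepsilon$, and $W\le D$ by (9).

In this subsection and in Section IV, the method is A-stable. **All implied constants, and the meaning of "$\varepsilon$ small", depend only on the method.** A-stability gives $\eta\ge0$. Taking $\lambda=\mu$ in (11) and using $R(z)=1+z+O(z^2)$ gives $\eta=O(h^2\mu)$. In particular, $\eta\le1/2$ for small $\varepsilon$.

**Proposition 6:** Under Assumption 5, if $\varepsilon$ is small and $E\le4L$, then the value of $E$ after one step satisfies
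$$E^+\le(1-\eta)(1+C\delta^2)E,\tag{12}$$
where $C$ depends only on the method.

*Proof:* Lemmas 13 and 14 in Section IV give
$$W^+\le(1-\eta)W-5\delta\|v\|^2+O(\varepsilon\delta W),\tag{13}$$
$$Q^+=Q+h\tau\big(\|v\|^2-\phi+O(\varepsilon D)\big)+O(\delta^2E).\tag{14}$$
By (9), $\|x\|^2\le W/(2\mu)$, so
$$\eta Q=O(h^2\mu)\big(\tau W/\sqrt\mu+W/\mu\big)=O(\varepsilon h\tau D).$$
We may therefore replace $Q$ by $(1-\eta)Q$ on the right of (14). Multiply (13) by $(\tau+h)^2=\tau^2(1+\delta)^2$ and add three times (14). This yields
$$E^+\le(1-\eta)E+h\tau\big(2W-2\|v\|^2-3\phi+O(\varepsilon D)\big)+O(\delta^2E).$$
Since $2W\le\|v\|^2+2\phi$, the bracket is at most $-D+O(\varepsilon D)\le0$. As $\eta\le1/2$, (12) follows. ■

**Theorem 7:** For every A-stable method there is $\varepsilon_0>0$, depending only on the method, with the following property. Let $p=2$, let Assumption 5 hold, and suppose $\mathscr E_0\le L$ and $hL\le\varepsilon_0$. Then the iterates are uniquely defined, and for all $N\ge0$,
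$$f(x_N)-f(x^*)\le\frac{\mathscr E_0\,(1-\eta)^N}{(\tau_0+Nh)^2}.\tag{15}$$
If the method has order $q\ge2$, then $1-\eta=|R(2ih\sqrt\mu)|^2$.

*Proof:* Existence and uniqueness are shown in Lemma 11. We have $E_0=2\mathscr E_0\le2L$ and
$$\sum_{n\ge0}(h/\tau_n)^2\le h^2+h\le2\varepsilon_0 .$$
Choose $\varepsilon_0$ so small that $e^{2C\varepsilon_0}\le2$. Induction with (12) gives
$$E_N\le(1-\eta)^NE_0\prod_{n<N}\big(1+Ch^2/\tau_n^2\big)\le4(1-\eta)^N\mathscr E_0\le4L .$$
Since $E_N\ge4\tau_N^2f(x_N)$, this proves (15).

Now let $q\ge2$. The function $\psi(\xi)=(1-|R(i\xi)|^2)/\xi^2$ is real analytic and nonnegative near $0$, with $\psi(0)=0$. It is therefore nondecreasing on $[0,2\varepsilon_0]$ if $\varepsilon_0$ is small. The expression minimized in (11) equals $4h^2\mu\,\psi(2h\sqrt\lambda)$, so the minimum is attained at $\lambda=\mu$. ■

**Remark 8:** By (8), the step size (6) satisfies $hL\le\varepsilon_0$ once $c_1$ exceeds a threshold depending only on the method. For $q\ge2$ we also have
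$$\tilde Ch^2=L^{2+2/q}(2L+1)^{2-4/q}\ge L=\mathscr E_0 .$$
Hence (15) implies
$$f(x_N)-f(x^*)\le\tilde C\,|R(2ih\sqrt\mu)|^{2N}N^{-2}.$$
This is (7) for $p=2$, with the same integrators, step size formula and prefactor. Only the geometric factor has changed, and Proposition 16 shows that it cannot be improved.

### B. THE CASE $p>2$

For invertible $A$, put
$$r=1-b^TA^{-1}\mathbf 1,\qquad\beta=b^TA^{-2}\mathbf 1 .$$
By (5), $R(z)=r-\beta/z+O(z^{-2})$ as $z\to\infty$, so $r=R(\infty)$.

**Theorem 9:** Let $p>2$, let $A$ be invertible, and let Assumption 5 hold. Fix any $h>0$ and any sequence $(y_n)$ satisfying (3)-(4). Then either $y_N=0$ for all large $N$, or $\|y_N\|^{1/N}\to|r|$. Consequently,
$$f(x_N)-f(x^*)=O(\kappa^NN^{-p})\qquad\text{for every }\kappa>r^2 .$$

*Proof:* Here constants may depend on everything except the step number $n$. Consider a step from $y=y_n$ with $n$ large. Stacking the stages in (3) gives
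$$V=(hA)^{-1}(X-\mathbf 1x),\qquad G=(hA)^{-1}(\mathbf 1v-V).\tag{16}$$
Both are $O(\|X\|+\|y\|)$. By strong convexity,
$$\mu\,\omega(\sigma_j)^2\|X_j\|\le\omega(\sigma_j)^2\|\nabla f(X_j)\|=\Big\|G_j-\frac{2p+1}{\sigma_j}V_j\Big\|=O(\|X\|+\|y\|).$$
Since $\omega(\sigma_j)\to\infty$, it follows that $\|X\|\le o(1)\|y\|$. Substituting (16) into (4), we obtain
$$x^+=rx+b^TA^{-1}X,\qquad v^+=rv-\frac\beta hx+\frac1hb^TA^{-2}X.\tag{17}$$
For fixed $\alpha>0$, use the norm $\|y\|_\alpha=\|x\|+\alpha\|v\|$. Then
$$\|y^+-ry\|_\alpha\le\big(\alpha|\beta|/h+o(1)\big)\|y\|_\alpha .$$
If $y_n=0$ for some large $n$, the sequence stays at $0$. Otherwise, every limit point of $\|y_N\|^{1/N}$ lies within $\alpha|\beta|/h$ of $|r|$, and we let $\alpha\to0$. The last assertion follows from $f(x)\le L\|x\|^2/2$. ■

**Remark 10:** Theorem 9 gives the rate $O((1-\tilde C_{p,q}\mu/L)^NN^{-p})$ announced in the abstract of [6] whenever $r^2<1-\tilde C_{p,q}\mu/L$. The implicit Euler and Radau IIA methods have invertible $A$ and $r=0$ [10], so they beat every geometric rate. The theorem counts steps and ignores the cost of solving (3). Like [6], it takes solvability of (3) as given. Solvability is automatic if $A$ is lower triangular with positive diagonal and $\gamma_j\ge0$, because each stage is then a proximal step for $f$.

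## IV. ONE-STEP ESTIMATES

In this section, we prove (13) and (14) under the hypotheses of Proposition 6. Write $w=\sqrt W$ and $B=\nabla^2g(x)$. By (10),
$$\tau^2W+\|x\|^2=O(E)=O(L).\tag{18}$$
Let
$$\hat g(z)=g(x)+\langle\nabla g(x),z-x\rangle+\tfrac12\langle z-x,B(z-x)\rangle .$$
Denote by $(\hat X_j,\hat V_j)$ and $(\hat x,\hat v)$ the stages and the result of one step from $(x,v)$ for the frictionless model $\ddot z=-\nabla\hat g(z)$.

**Lemma 11:** Both steps are uniquely defined. The true step satisfies
$$X_j-x=O(hw),\qquad V_j-v=O(\varepsilon w),$$
$$x^+-x=hv+O(\varepsilon hw),\qquad v^+-v=O(\varepsilon w),$$
and the model step satisfies the same estimates.

*Proof:* We have $\sigma_j=\tau(1+O(\delta))$. The right side of (3) is thus $O(\varepsilon)$-Lipschitz in the stages, hence a contraction. By (9), the vector field at $(x,v)$ is $O(\sqrt Lw)$ at each time $\sigma_j$. The stages therefore lie within $O(h\sqrt Lw)=O(\varepsilon w)$ of $(x,v)$.

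In particular $V_j=O(w)$, so $X_j-x=O(hw)$ and $G_j=O(\sqrt Lw)$. The other two estimates now follow from (4). The same argument applies to the model. ■

**Lemma 12:** $\ \tfrac12\|\hat v\|^2+\hat g(\hat x)\le(1-\eta)W$.

*Proof:* Runge-Kutta steps commute with affine changes of variables, so the model step decouples in an orthonormal eigenbasis of $B$. Consider a direction $k$ with eigenvalue $4\lambda$, where $\mu\le\lambda\le L$. The variable
$$\zeta=v_k+i\,\partial_k\hat g/(2\sqrt\lambda)$$
solves $\dot\zeta=2i\sqrt\lambda\,\zeta$, and the energy in this direction is $|\zeta|^2/2$ plus a constant. By (11), the step lowers this energy by
$$\tfrac12\big(1-|R(2ih\sqrt\lambda)|^2\big)|\zeta|^2\ge\frac{\eta\lambda}{2\mu}|\zeta|^2\ge\eta\Big(\frac{v_k^2}2+\frac{(\partial_kg(x))^2}{8\mu}\Big).$$
By (9), the sum over $k$ is at least $\eta W$. The initial energy of the model is $W$. ■

**Lemma 13:** Inequality (13) holds.

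*Proof:* By (18),
$$Lh^3w=Lh^2\delta\cdot\tau w=O(L^{3/2}h^2\delta)=O(\varepsilon\delta).\tag{19}$$
Taylor's theorem gives $\nabla g(X_j)-\nabla\hat g(X_j)=O(Lh^2w^2)$. With Lemma 11 and (19), we get
$$h\big(G_j-\nabla\hat g(X_j)\big)=5\delta v+O(\varepsilon\delta w).$$
Thus the true stages solve the stage equations of the model up to an error $O(\delta w)$. By contraction, they differ from the model stages by $O(\delta w)$. Subtracting the two updates and using $h\|B\|\le4\varepsilon$ gives
$$x^+-\hat x=O(h\delta w),\qquad v^+-\hat v=-5\delta v+O(\varepsilon\delta w).$$
On the segment from $\hat x$ to $x^+$ we have $\nabla\hat g=O(\sqrt Lw)$. Therefore
$$\begin{aligned}
g(x^+)-\hat g(x^+)&=O(Lh^3w^3)=O(\varepsilon\delta W),\\
\hat g(x^+)-\hat g(\hat x)&=O(\sqrt Lw\cdot h\delta w)=O(\varepsilon\delta W),\\
\tfrac12\|v^+\|^2-\tfrac12\|\hat v\|^2&=\tfrac12\langle v^++\hat v,\,v^+-\hat v\rangle=-5\delta\|v\|^2+O(\varepsilon\delta W).
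\end{aligned}$$
Add these three lines to the inequality of Lemma 12. ■

**Lemma 14:** Equation (14) holds.

*Proof:* We first show that
$$\langle x,\nabla g(X_j)\rangle=\phi+O(\varepsilon D).\tag{20}$$
Take $u=\pm(X_j-x)/\varepsilon$, so that $u=O(w/L)$. Convexity and Taylor's theorem give
$$0\le\langle x+u,\nabla g(x+u)\rangle=\phi+\langle Bx,u\rangle+O\big(L\|x\|\|u\|^2+\sqrt Lw\|u\|\big).$$
The remainder is $O(W)$ by (18). Using both signs of $u$, we find $\langle Bx,X_j-x\rangle=O(\varepsilon D)$. Now (20) follows from
$$\langle x,\nabla g(X_j)\rangle=\phi+\langle Bx,X_j-x\rangle+O(L\|x\|h^2W),$$
because $L\|x\|h^2=O(\varepsilon)$.

Next put $\Delta=x^+-x$ and $m=(\tau+h)v^+-\tau v+4\Delta$. Expanding $Q^+$ and applying Lemma 11 gives
$$\begin{aligned}Q^+-Q&=\langle x,m\rangle+(\tau+h)\langle\Delta,v^+\rangle+2\|\Delta\|^2\\&=\langle x,m\rangle+h\tau\big(\|v\|^2+O(\varepsilon W)\big).\end{aligned}\tag{21}$$
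By (4) and $4-5\tau/\sigma_j=-1+O(\delta)$,
$$m=-h\tau\sum_jb_j\nabla g(X_j)+h\sum_jb_j(v^+-V_j)+O(h\delta w).$$
By (3)-(4),
$$v^+-V_j=-h\sum_k(b_k-a_{jk})\nabla g(X_k)+O(\delta w).$$
Hence $m=-h\tau\sum_j\tilde b_j\nabla g(X_j)+O(h\delta w)$ with scalars $\tilde b_j=b_j+O(\delta)$. By (18), $h\delta w\|x\|=\delta^2\tau w\|x\|=O(\delta^2E)$. So (20) yields
$$\langle x,m\rangle=-h\tau\big(\phi+O(\varepsilon D)\big)+O(\delta^2E).$$
Substituting this into (21) proves (14). ■

## V. COUNTEREXAMPLES

The proof of [6, Proposition 19] derives a factor of the form $1-ch/\tau_0$ for the first step, and the statement raises it to the power $N$. At step $n$, however, $\tau_0$ must be replaced by $\tau_n$, and $\prod_{n<N}(1-ch/\tau_n)$ decays only polynomially. We now show that no other argument can close this gap.

### A. FAILURE OF THE CLAIMED INEQUALITY

**Theorem 15:** Fix any Runge-Kutta method of order $q\ge1$, any $p\ge2$ and any $\tau_0\ge1$. Let
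$$f(x)=x^2/2,\qquad\mu=1,\qquad x_0=\sqrt{L/(\tau_0^p+3)},$$
so that $\mathscr E_0=L$. If $L$ is large enough, then for every $c_1>1$ the iteration with step size (6) violates (7) at some $N$. Moreover, $|f^{(i)}|\le L$ for all $i\ge1$ at every iterate and stage up to step $N$.

*Proof:* Constants in this proof are independent of $L$ and $c_1$. Put $T=(\log L)^2$. By (8), for $Nh\ge T$ and large $L$, the right side of (7) is at most
$$(3L)^{p+2}\exp\big(-pT/(450\tau_0)\big),\tag{22}$$
which tends to $0$ as $L\to\infty$. We find such an $N$ for which $f(x_N)$ tends to infinity.

Consider the indices with $nh\le T+2$, and set
$$\omega_n=\omega(\tau_n),\qquad\theta_n=h\omega_n,\qquad\delta_n=h/\tau_n,\qquad u_n=(x_n,v_n/\omega_n).$$
Then $\delta_n\le h\le\theta_n/2$. Since $h\le1/L$,
$$\max_n\theta_n\to0,\qquad\sum_n\theta_n^2=O(hT^{p-1})=O(1),\qquad\sum_n\delta_n=O(\log T).$$
In the coordinates $(x,v/\omega_n)$, the matrix of (2) at time $\sigma_j$, multiplied by $h$, is
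$$\begin{pmatrix}0&\theta_n\\-\theta_n(\sigma_j/\tau_n)^{p-2}&-(2p+1)h/\sigma_j\end{pmatrix}=\theta_nJ+O(\delta_n),\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
The stages are therefore unique and equal to $(I+O(\theta_n))u_n$. As $\omega_n/\omega_{n+1}=1+O(\delta_n)$, we obtain
$$\begin{aligned}u_{n+1}&=\big(I+\theta_nJ+O(\delta_n+\theta_n^2)\big)u_n,\\ x_{n+1}-x_n&=\theta_nv_n/\omega_n+O(\theta_n^2\|u_n\|).\end{aligned}\tag{23}$$
The matrix $I+\theta_nJ$ multiplies norms by $\sqrt{1+\theta_n^2}$. Thus $\|u_{n+1}\|=(1+O(\delta_n+\theta_n^2))\|u_n\|$, and for some constant $C$,
$$T^{-C}\sqrt L\le\|u_n\|\le T^C\sqrt L.\tag{24}$$
For large $L$, the upper bound places all $x_n$ and $X_j$ in $[-L,L]$. This proves the assertion on derivatives.

It remains to pass from $u_n$ to $x_n$. Fix a small constant $\alpha\in(0,1)$. Let $k=\lceil T/h\rceil$, and let $l$ be the first index with $S=\sum_{k\le n<l}\theta_n\ge\alpha$. For large $L$ we have $lh\le T+2$ and $S\le2\alpha$. By (23), $u_n=u_k+O(\alpha\|u_k\|)$ for $k\le n\le l$, and so
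$$x_l-x_k=Sv_k/\omega_k+O(\alpha^2\|u_k\|),$$
with constants independent of $\alpha$. It follows that
$$\alpha\|u_k\|\le2|x_k|+|x_l|+O(\alpha^2\|u_k\|).$$
For $\alpha$ small enough, this and (24) give $\max\{f(x_k),f(x_l)\}\to\infty$ as $L\to\infty$. In view of (22), inequality (7) fails at $N=k$ or $N=l$. ■

### B. OPTIMALITY OF THE GEOMETRIC FACTORS

**Proposition 16:** Let $f(x)=\mu x^2/2$ with $L\ge\max\{1,\mu\}$, and let $x_0\ne0$.

a) If $p=2$ and $hL$ is below a threshold depending only on the method, then $\limsup_Nf(x_N)^{1/N}=|R(2ih\sqrt\mu)|^2$.

b) In the setting of Theorem 9, if $\beta\neq0$ and $y_N$ is not eventually zero, then $\limsup_Nf(x_N)^{1/N}=r^2$.

*Proof:* a) The variable $\zeta=v+2i\sqrt\mu\,x$ solves $\dot\zeta=2i\sqrt\mu\,\zeta-(5/\tau)\operatorname{Re}\zeta$. Each step is a real-linear map $I+O(hL)$, so $\zeta_n\ne0$. As $n\to\infty$, these maps converge to multiplication by $z=R(2ih\sqrt\mu)$. Hence
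$$\zeta_{n+1}=z\zeta_n+o(|\zeta_n|),$$
and $|\zeta_N|^{1/N}\to|z|$. Also $\operatorname{Im}z=2h\sqrt\mu\,(1+O(hL))\ne0$. Taking imaginary parts in the recursion gives $|\zeta_n|=O(|x_n|+|x_{n+1}|)$ as $n\to\infty$. Thus $\limsup|x_N|^{1/N}=|z|$.

b) By (16) and $\|X\|=o(\|y\|)$,
$$\mu\,\omega(\sigma_j)^2X_j=h^{-1}(A^{-1}\mathbf 1)_j\,v+O(|x|)+o(\|y\|).$$
Since $\omega(\sigma_j)/\omega(\tau)\to1$, (17) gives
$$\mu\,\omega(\tau)^2(x^+-rx)=\beta v/h+O(|x|)+o(\|y\|).$$
Therefore $\|y_n\|=O\big(n^{p-2}(|x_n|+|x_{n+1}|)\big)$, and Theorem 9 gives the result. ■

For $p=2$, part a) shows that enlarging $\tilde C$ cannot rescue (7). With $\mu=1$, the true factor is $1-O(h^2)$, while by (8) the claimed factor is at most $1-h/(225\tau_0)$. The claimed factor is the smaller one for every method once $L$ is large.

The two-stage method of order four used in the experiments of [6] is the Gauss method, with
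$$R(z)=\frac{12+6z+z^2}{12-6z+z^2}.$$
Here $|R|=1$ on the imaginary axis, $r=1$ and $\beta=-12$. In both cases of Proposition 16, it has no geometric rate at all.

## VI. CONCLUSION AND DISCUSSION

The inequality of [6, Theorem 21] is false once its hypotheses admit quadratics. The geometric decay that does occur is numerical dissipation, and it can be read from the stability function: at $2ih\sqrt\mu$ when $p=2$ and $q\ge2$, and at infinity when $p>2$ and $A$ is invertible. For $p=2$, the rest of the claim survives, including the factor $N^{-2}$ for every A-stable method at a constant step size of order $1/L$.

Our result for $p>2$ is less complete. It is asymptotic, requires an invertible coefficient matrix, and assumes that the stage equations are solvable. Explicit constants in this range, and methods with singular $A$, are left open.

## REFERENCES

[1] Y. Nesterov, "A method of solving a convex programming problem with convergence rate $O(1/k^2)$," *Soviet Math. Doklady*, vol. 27, no. 2, pp. 372–376, 1983.

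[2] W. Su, S. Boyd, and E. J. Candès, "A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights," 2015, *arXiv:1503.01243*.

[3] A. Wibisono, A. C. Wilson, and M. I. Jordan, "A variational perspective on accelerated methods in optimization," *Proc. Nat. Acad. Sci. USA*, vol. 113, no. 47, pp. E7351–E7358, 2016.

[4] J. Zhang, A. Mokhtari, S. Sra, and A. Jadbabaie, "Direct Runge-Kutta discretization achieves acceleration," in *Proc. Adv. Neural Inf. Process. Syst.*, 2018, *arXiv:1805.00521*.

[5] J. Zhang, S. Sra, and A. Jadbabaie, "Acceleration in first order quasi-strongly convex optimization by ODE discretization," 2019, *arXiv:1905.12436*.

[6] R. Chen and X. Li, "Implicit Runge-Kutta methods for accelerated unconstrained convex optimization," *IEEE Access*, vol. 8, 2020, doi: 10.1109/ACCESS.2020.2967064.

[7] J.-F. Aujol, C. Dossal, and A. Rondepierre, "Optimal convergence rates for Nesterov acceleration," 2018, *arXiv:1805.05719*.

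[8] R. Walker and E. Zhang, "On the stability of optimization algorithms given by discretizations of the Euler-Lagrange ODE," 2019, *arXiv:1908.10426*.

[9] E. Hairer and C. Lubich, "Energy-diminishing integration of gradient systems," *IMA J. Numer. Anal.*, vol. 34, no. 2, pp. 452–461, 2014.

[10] E. Hairer and G. Wanner, *Solving Ordinary Differential Equations II: Stiff and Differential-Algebraic Problems*. Berlin, Germany: Springer, 1996.

[11] G. Glaeser, "Racine carrée d'une fonction différentiable," *Ann. Inst. Fourier*, vol. 13, no. 2, pp. 203–210, 1963.
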